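# Counting Near-Ties: A Short Analysis of Dynamic Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the dynamic multi-armed bandit problem of Slivkins and Upfal, the expected rewards of $k$ arms follow independent random walks with steps of order $1/n$. Their principal results bound the regret per step by $\tilde O(k/n)$ for general rewards and by $\tilde O(k^3/n^2)$ for deterministic rewards, using two separate and intricate arguments. We derive both from one short counting lemma. It combines two facts: a sensible algorithm plays an inferior arm only a few times in a short block of time, and in most blocks that arm is never a near-tie with the best one. The proof is self-contained and allows the arms to change at different rates. For deterministic rewards it also gives $O(kn^{-2}\log^2 n)$ for every $k$.

## 1 Introduction

A bandit algorithm picks one of $k$ arms at each step and sees only that arm's reward. If the expected rewards drift, old observations lose their value and exploration can never stop. Slivkins and Upfal [7] modeled the drift by random walks and asked how much must be lost per step against a player who always knows the best arm.

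Their analysis for general rewards [7, Theorem 3.3] restarts a padded version of UCB1 [1] and compares it with the best arm at the start of each epoch. It needs an estimate of the drift caused by the boundary, an optional stopping argument, and separate integrations over three classes of arms. Their analysis for deterministic rewards [7, Theorem 4.3] spreads the cost of each play over the random time until that arm's next play. It then bounds the resulting ratio by a case analysis of conditional expectations.

The conference version [8] treats more general processes. It also improves the deterministic bound to $\tilde O(k/n^2)$ for moderately large $k$ (we cite this from memory), so we do not claim that rate as new. Slivkins [6] recovers $\tilde O(k/n)$ from the contextual zooming algorithm, which maintains an adaptive cover of the time-arm space. Chen et al. [2] apply the cost-spreading method to autoregressive rewards and obtain a bound cubic in $k$.

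The closest argument to ours is that of [6], and several ingredients are borrowed. Counting plays scale by scale comes from the zooming analyses [4, 6]. Our confidence radius adapts the padding of [7], and minimizing it over windows is the idea of RAW-UCB [5]. A bound on the frequency of near-ties appears as an assumption in [3]. What we add is a short proof of such a bound for whole blocks and unequal rates, and a single inequality to which both theorems reduce. No restarts, adaptive covers, boundary estimates or cost spreading are needed.

### 1.1 Basic Definitions

We use the model of [7, Theorem 3.3]. Fix $k\ge2$, an interval $[a,b]\subseteq[0,1]$ of length $d>0$, and integers $n_1,\dots,n_k\ge2$.

**Definition 1.1.** In a *dynamic bandit*, arm $i$ has a *state* $X_i(t)$ on the grid that divides $[a,b]$ into $n_i$ parts of length $\epsilon_i=d/n_i$. At each step the state moves by $\pm\epsilon_i$ with equal probability, except that it stays put if the move would leave $[a,b]$. The walks are independent and start from their stationary distributions, which are uniform. Playing arm $i$ at time $t$ returns a fresh random reward in $[0,1]$ with mean $X_i(t)$.

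Let $\nu$ be a bound on the *noise* $|\text{reward}-\text{state}|$. We take $\nu=1$ in general, and $\nu=0$ for *deterministic* rewards. As in [7], the algorithm knows the parameters.

**Definition 1.2.** Let $X^*(t)=\max_i X_i(t)$. The *gap* of arm $i$ is $\Delta_i(t)=X^*(t)-X_i(t)$. If arm $I_t$ is played at time $t$, the *expected average strong regret* is
$$E[\overline R(T)]=\frac1T\sum_{t=1}^T E[\Delta_{I_t}(t)].$$

Define $n$ (called $n_{\rm av}$ in [7]) by $n^{-2}=\frac1k\sum_i n_i^{-2}$, and put $\sigma_i=\max(\epsilon_i,\,d/n)$. By this definition and Cauchy-Schwarz,
$$\sum_i\epsilon_i\le \frac{kd}{n},\qquad \sum_i\sigma_i\le \frac{2kd}{n},\qquad \sum_i\sigma_i^2\le \frac{2kd^2}{n^2}.\tag{1}$$
Throughout, $c=\sqrt{12\ln n}$, and the constants in $O(\cdot)$ are absolute.

### 1.2 Main Results and Techniques

For general rewards, [7, Theorem 3.3] gives an algorithm with regret $O(kn^{-1}\log^{3/2}n)(1+2^{-k}\log n)$. Theorem 2.2 proves
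$$E[\overline R(T)]\le O(kn^{-1}\log^{3/2}n)\qquad\text{for }T\ge n\sqrt{\log n}/d.$$

For deterministic rewards with $d=1$ and all $n_i=n$, [7, Theorem 4.3] states that a particular algorithm has
$$E[\overline R(T)]\le O(kn^{-2})(k^2+\log^2n)\qquad\text{for }T>n^2.$$
Theorem 3.2 proves this for the same algorithm. Theorem 2.2 removes the term $k^2$ by using a different one.

Two parameters printed in [7] need correction. Appendix A shows that the statements are false otherwise.

- The first theorem is printed with threshold $T\ge n\sqrt{\log n}$, although the epochs in its proof have length $n\sqrt{\log n}/d$. At the printed threshold the constant must depend on $d$. Theorem 2.2 gives that version too, with constant $O(1/d)$.
- The algorithm in the second theorem has a parameter printed as $c_{\mathcal A}=\Theta(\log n)$, which should be $\Theta(\sqrt{\log n})$. We treat every $c_{\mathcal A}\ge c$.

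Here is the proof in outline, for $d=1$ and without logarithms. A state needs about $m=\delta^2n^2$ steps to move by $\delta$. In a block of $m$ steps, an arm is played with gap near $\delta$ at most about $1+\nu^2/\delta^2$ times. Only an $O(\delta)$ fraction of the blocks contain such a gap at all. So these plays cost about
$$\delta\cdot\delta\cdot\frac{1+\nu^2/\delta^2}{m}=\frac{1+\nu^2/\delta^2}{n^2}$$
per step, and gaps below $\delta$ cost about $\delta^2$. Summing over scales gives $\nu/n+1/n^2$ per arm.

### 1.3 Extensions and Further Work

**Other starting times:** The proofs apply unchanged to any $T$ consecutive steps.

**Unequal arms:** The heterogeneous version of the $n^{-2}$ bound was left open in [7]. Theorem 2.2(b) provides one for unequal rates on a common interval. We do not treat unequal intervals, for which [7, Theorems 2.1 and 3.2] give bounds with weaker dependence on $n$.

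**Further work:** For deterministic rewards and $k$ small compared with $n$, a factor $\log^2 n$ separates Theorem 2.2(b) from the lower bound $\Omega(k/n^2)$ of [7, Theorem A.1]. We do not know whether it can be removed.

## 2 General Case: the Best-Window Algorithm

For $1\le s<t$, let $N_i(t,s)$ be the number of plays of arm $i$ during $[t-s,t)$. When this number is positive, let $\bar X_i(t,s)$ be the average reward of those plays, and define the *padding*
$$f_i(t,s)=\sigma_i\sqrt s+\frac{\nu}{\sqrt{N_i(t,s)}}.$$

**Algorithm 2.1** (best window). *At time $t$, play an arm that maximizes*
$$U_i(t)=\min\{\bar X_i(t,s)+c\,f_i(t,s):\ s\le n^2,\ N_i(t,s)\ge1\},\qquad\text{where }\min\emptyset=\infty.$$

**Theorem 2.2.** *For every dynamic bandit and every $T\ge1$, Algorithm 2.1 satisfies*
$$E[\overline R(T)]\le O(k)\left(\frac{\nu\log n}{n}+\frac{d\log^2n}{n^2}+\frac{d^2+\nu^2\log^2n}{dT}\right).\tag{2}$$
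*In particular:*

*(a) For general rewards, the regret is $O(kn^{-1}\log^{3/2}n)$ when $T\ge n\sqrt{\log n}/d$, and $O(kn^{-1}\log n)$ when $T\ge (n\log n)/d$.*

*(b) For deterministic rewards, it is $O(kd\,n^{-2}\log^2n)$ when $T\ge n^2$.*

The analysis uses only the following property of the algorithm.

**Definition 2.3.** Suppose arm $i$ is played at step $t$. The step is *$(\gamma,C)$-justified* if
$$\Delta_i(t)\le\gamma+C f_i(t,s)\qquad\text{for all }s<t\text{ with }N_i(t,s)\ge1.\tag{3}$$

**Lemma 2.4** (counting). *Let $\gamma\ge0$ and $C\ge1$. Suppose that each step of some algorithm is $(\gamma,C)$-justified with probability at least $1-p$. Then*
$$E[\overline R(T)]\le pd+O(k)\left(\frac{\gamma^2}{d}+\frac{C^2\nu}{n}+\frac{C^2d\log n}{n^2}+\frac{d^2+C^2\nu^2\log n}{dT}\right).$$

We use three standard facts.

*Folding.* Label the integers periodically by $0,1,\dots,n_i,n_i,\dots,1,0$. The labels visited by a simple random walk on $\mathbb Z$ form the walk of Definition 1.1, up to scaling. Adjacent labels differ by at most one. So for any fixed time $u$ we may assume that
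$$|X_i(u+s)-X_i(u)|\le\epsilon_i|S_i(s)|\qquad\text{for all }i\text{ and }s\ge0,\tag{4}$$
where the $S_i$ are simple random walks from $0$, independent of each other and of the states at time $u$.

*Doob's inequality.* A simple random walk from $0$ satisfies $E[\max_{s\le m}S(s)^2]\le4m$.

*Azuma's inequality.* A sum of $N$ martingale differences, each of magnitude at most $h$, exceeds $ch\sqrt N$ in magnitude with probability at most $2e^{-c^2/2}=2n^{-6}$.

Call time $t$ *calm* if $|X_i(t)-X_i(t-s)|\le c\,\sigma_i\sqrt s$ for all $i$ and all $1\le s<t$. The inequality is automatic for $s>n^2$, since then $\sigma_i\sqrt s>d$. Hence (4), Azuma's inequality and a union bound give
$$\Pr[t\text{ is not calm}]\le2kn^{-4}.\tag{5}$$

**Proof of Theorem 2.2:** Fix $t$. For each arm $i$ and each $s\le\min(n^2,t-1)$, list the values (reward $-$ state) of the plays of $i$ from time $t-s$ on, appending zeros if the list ends. These are martingale differences of magnitude at most $\nu$. By Azuma's inequality, except with probability $2kn^{-2}$, the average of the first $N$ entries has magnitude at most $c\nu/\sqrt N$ for all these lists and all $N\le n^2$.

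Suppose this holds and $t$ is calm. Adding the noise and drift bounds gives
$$|\bar X_i(t,s)-X_i(t)|\le c\,f_i(t,s)\qquad\text{whenever }s\le n^2\text{ and }N_i(t,s)\ge1.$$
Thus $U_j(t)\ge X_j(t)$ for every arm $j$. For the arm $i$ that is played, and any such $s$,
$$X^*(t)\le U_i(t)\le X_i(t)+2c\,f_i(t,s).$$
For $s>n^2$ we have $\Delta_i(t)\le d<f_i(t,s)$ anyway. So step $t$ is $(0,2c)$-justified with probability at least $1-4kn^{-2}$, and Lemma 2.4 gives (2). Parts (a) and (b) are the cases $\nu=1$ and $\nu=0$. □

It remains to prove the lemma. We first show that near-ties are rare. This involves only the walks, not the algorithm.

**Claim 2.5** (near-ties). *For any arm $i$, any $\delta>0$, and any fixed block $B$ of at most $m$ consecutive steps,*
$$\Pr[\,0<\Delta_i(t)\le\delta\text{ for some }t\in B\,]\le\frac{2\delta+18\,\sigma_i\sqrt m}{d}.$$

*Proof.* Let $B$ start at time $u$. If $[a,b]$ is cut into $n_j+1$ equal cells, then the $r$-th cell contains the $r$-th grid point of arm $j$. So we can generate the states $X_j(u)$ by drawing i.i.d. uniform points $\mu_1,\dots,\mu_k\in[a,b]$ and moving each to the grid point of its cell. By (4), throughout $B$,
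$$|X_j(t)-\mu_j|\le D_j:=\epsilon_j\Big(1+\max_{s\le m}|S_j(s)|\Big).$$
The $D_j$ are independent of $(\mu_1,\dots,\mu_k)$, and $E[D_j]\le3\epsilon_j\sqrt m$ by Doob's inequality.

Suppose $0<\Delta_i(t)\le\delta$ for some $t\in B$, and let $\mu_j$ be the largest of the $k$ points. If $j\ne i$, put $l=i$. If $j=i$, let $l$ be a best arm at time $t$, which is not $i$ because $\Delta_i(t)>0$. Either way $X_j(t)-X_l(t)\le\delta$. Hence for one of the $2(k-1)$ ordered pairs $(j,l)$ of distinct arms that contain $i$,
$$\mu_j=\max_{r\ne l}\mu_r\qquad\text{and}\qquad 0\le\mu_j-\mu_l\le\delta+D_j+D_l.$$

For a fixed pair, the first event has probability $1/(k-1)$ by symmetry, and it is independent of $\mu_l$, $D_j$ and $D_l$. Given all the variables except $\mu_l$, the second event has probability at most $(\delta+D_j+D_l)/d$. The union bound is therefore at most
$$\frac{2}{(k-1)d}\sum_{j\ne i}\Big(\delta+3(\epsilon_i+\epsilon_j)\sqrt m\Big).$$
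The claim follows because $\epsilon_i\le\sigma_i$ and, by (1), $\frac1{k-1}\sum_j\epsilon_j\le 2d/n\le2\sigma_i$. □

**Proof of Lemma 2.4:** Unjustified steps contribute at most $pd$. Fix an arm $i$ and consider its justified plays. Write $\sigma=\sigma_i$ and
$$\delta_0=3\gamma+\sigma+C\sqrt{\sigma\nu}.$$
By Claim 2.5 with $m=1$, the plays with gap at most $\delta_0$ contribute $O(\delta_0^2/d)$ to $E[\overline R(T)]$.

Every other play has its gap in $(\delta,2\delta]$ for some $\delta\in\{\delta_0,2\delta_0,4\delta_0,\dots\}$ with $\delta<d$. Call it a *$\delta$-play*. There are $O(\log n)$ values of $\delta$, since $\delta_0\ge d/n$. Fix one, and cut $[1,T]$ into at most $T/m+1$ blocks of length at most
$$m=\left\lceil\left(\frac{\delta}{3C\sigma}\right)^2\right\rceil.$$

*A block has few $\delta$-plays.* Suppose it has $N+1\ge2$ of them. Apply (3) to the last one, with $s\le m-1$ its distance from the first. Since $N_i(t,s)\ge N$,
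$$\delta<\gamma+C\sigma\sqrt s+\frac{C\nu}{\sqrt N}\le\frac{2\delta}{3}+\frac{C\nu}{\sqrt N}.$$
So no block has more than $1+(3C\nu/\delta)^2$ of them.

*Most blocks have none.* We have $\sigma\sqrt m\le\sigma+\delta/(3C)\le2\delta$. By Claim 2.5, a given block contains a $\delta$-play with probability $O(\delta/d)$.

The contribution of the $\delta$-plays is therefore at most
$$2\delta\cdot\Big(1+\frac{9C^2\nu^2}{\delta^2}\Big)\cdot O\Big(\frac\delta d\Big)\cdot\Big(\frac1m+\frac1T\Big)
=O\Big(\frac1d\Big)\Big(C^2\sigma^2+\frac{C^4\sigma^2\nu^2}{\delta^2}+\frac{\delta^2+C^2\nu^2}{T}\Big).$$
Now sum over $\delta$. The terms that depend on $\delta$ form geometric series, and $C^4\sigma^2\nu^2/\delta_0^2\le C^2\sigma\nu$. Together with the $O(\delta_0^2/d)$ from small gaps, arm $i$ contributes
$$O\Big(\frac1d\Big)\Big(\gamma^2+C^2\sigma_i\nu+C^2\sigma_i^2\log n+\frac{d^2+C^2\nu^2\log n}{T}\Big).$$
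Summing over the arms with (1) proves the lemma. □

## 3 Deterministic Case: Adaptive Exploration

Theorem 2.2(b) already improves on the bound of [7, Theorem 4.3]. That theorem concerns a specific algorithm, however, so we check that Lemma 2.4 applies to it as well. In this section $\nu=0$, $d=1$ and all $n_i=n$, so that $\sigma_i=\epsilon:=1/n$.

**Algorithm 3.1** ([7, Algorithm 4.2]). *Play each arm once, and make an arm with the largest observed reward the leader. At time $t>k$, let $y_i(t)$ be the latest reward seen from arm $i$, and let its age $s_i(t)$ be the time since that play. Let $y^*(t)$ be the latest reward seen from the current leader. Arm $i$ is suspicious at time $t$ if*
$$y^*(t)-y_i(t)\le c_{\mathcal A}\,\epsilon\sqrt{s_i(t)},$$
*and from then on it is active until it is played. At even times play the leader. At odd times play the oldest active arm, and make it the leader if its reward exceeds $y^*(t)$.*

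The leader is always suspicious, so every arm played after time $k$ is active.

**Theorem 3.2.** *If $c_{\mathcal A}\ge c$ and $T\ge n^2$, then Algorithm 3.1 satisfies*
$$E[\overline R(T)]\le O(kn^{-2})(k^2+c_{\mathcal A}^2\log n).$$
*For $c\le c_{\mathcal A}=O(\sqrt{\log n})$, this is $O(kn^{-2})(k^2+\log^2n)$.*

We need to know that the leader is nearly optimal. The following deterministic argument is essentially that of [7, Lemma 4.4].

**Claim 3.3.** *Let $u>k$.*

*(a) An arm that is suspicious at time $u$ is played during $[u,u+2k)$.*

*(b) If $k<w\le u$, then $y^*(u)\ge y^*(w)-(u-w+k)\epsilon$.*

*(c) If all times in $[u-2k,u]$ are calm, then $y^*(u)\ge X^*(u)-7k\epsilon$.*

*Proof.* (a) While the arm waits, each odd step goes to an older arm, which then becomes younger than it. This can happen at most $k-1$ times.

(b) Let $\lambda(t)$ be the time at which $y^*(t)$ was observed. The leader is played at every even time after $k$, so $t-k-1\le\lambda(t)\le t-1$. The value $y^*$ is only ever replaced by a larger reward or by a later reward of the same arm. Hence $y^*(t)+\epsilon\lambda(t)$ never decreases, which gives (b).

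(c) Let $j$ be a best arm at time $u$. If $j$ was played at some time $v\in[u-3k,u)$, put $w=\max(v,k)+1$. Then $y^*(w)\ge X_j(v)$.

Otherwise $u>3k$, since $j$ was played in the first $k$ steps. Put $w=u-2k$. By (a), arm $j$ is not suspicious at the calm time $w$, so
$$y^*(w)>y_j(w)+c_{\mathcal A}\epsilon\sqrt{s_j(w)}\ge X_j(w).$$

In both cases $0\le u-w\le3k$ and $y^*(w)\ge X_j(u)-3k\epsilon$. Now apply (b). □

**Proof of Theorem 3.2:** The first $k$ steps satisfy (3) vacuously. Let arm $i$ be played at time $t>k$, let $\tau$ be the time of its previous play, and suppose that all times in $(t-4k,t]$ are calm. The arm is active, so it was suspicious at some time $u\in(\tau,t]$ with $u>k$. By Claim 3.3(a), $u>t-2k$. Using Claim 3.3(c), then suspicion at $u$, then calmness at $t$, we get
$$X^*(t)-9k\epsilon\ \le\ y^*(u)\ \le\ X_i(\tau)+c_{\mathcal A}\epsilon\sqrt{u-\tau}\ \le\ X_i(t)+2c_{\mathcal A}\epsilon\sqrt{t-\tau}.$$
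Since $N_i(t,s)\ge1$ forces $s\ge t-\tau$, step $t$ is $(9k\epsilon,\,2c_{\mathcal A})$-justified. By (5), Lemma 2.4 applies with $p=8k^2n^{-4}$, and it gives the theorem. □

## A Proofs from Section 1.2 (the two corrections)

The upper bounds do not depend on this appendix. Here $k=2$, $n_1=n_2=n$, and $n$ is large.

**Claim A.1.** *Let $T=\lceil n\sqrt{\log n}\,\rceil$, $d=1/(10\sqrt T)$ and $[a,b]=[\frac12,\frac12+d]$, with 0-1 rewards. Then every algorithm has $E[\overline R(T)]\ge d/60=\tilde\Omega(n^{-1/2})$.*

*Proof.* Compare the true process with one in which all rewards are fair coin flips. In the latter, the arm played is independent of the walks, so its expected gap is
$$\tfrac12E|X_1(t)-X_2(t)|=\frac{d(n+2)}{6(n+1)}\ge\frac d6.$$
A coin with mean in $[a,b]$ has relative entropy at most $4d^2$ with respect to a fair coin. By the chain rule, the joint laws of the walks and the first $T$ plays have relative entropy at most $4d^2T=0.04$. By Pinsker's inequality, their total variation distance is at most $\sqrt{0.04/2}<0.15$. Gaps lie in $[0,d]$, so the true expected gap at each step is at least $d/6-0.15d=d/60$. □

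**Claim A.2.** *In the setting of Section 3, if $c_{\mathcal A}=\Theta(\log n)$ and $T\ge n^2$, then Algorithm 3.1 has $E[\overline R(T)]=\Omega(n^{-2}\log^3n)$.*

*Proof.* Fix a power of two $\delta\in[n^{-1/2},\frac14]$ and let $m=\lceil(8\delta n/c_{\mathcal A})^2\rceil\le n^2$. The interval $[1,T]$ contains at least $T/(2m)$ disjoint blocks of length $m$. Consider one of them.

By stationarity and (5), with probability $\Omega(\delta)$ the block starts with $X_1-X_2\in[1.4\delta,1.6\delta]$ and all its times are calm. Each state then moves by at most $c\epsilon\sqrt m=o(\delta)$, so $\Delta_2\in(\delta,2\delta]$ throughout the block.

On this event arm 2 is played in the block. If it were not, then at the fourth-to-last step $u$ its age would be $s\ge m-3$. The value $y^*(u)$ is at most three steps old, so
$$y^*(u)\le X^*(u)+3\epsilon\le X_2(u)+3\delta\le y_2(u)+c\epsilon\sqrt s+3\delta\le y_2(u)+c_{\mathcal A}\epsilon\sqrt s.$$
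The last step uses $c\le c_{\mathcal A}/2$ and $c_{\mathcal A}\epsilon\sqrt s\ge6\delta$. Thus arm 2 would be suspicious at time $u$, and Claim 3.3(a) gives a contradiction.

Plays with gap in $(\delta,2\delta]$ therefore contribute $\Omega(\delta^2/m)=\Omega(c_{\mathcal A}^2/n^2)$. These ranges of gaps are disjoint, and there are $\Omega(\log n)$ of them. □
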